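# Posterior Concentration for Bayesian Forests Beyond Additivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian sums of trees escape the curse of dimensionality when the regression function is a sum of low-dimensional pieces. We determine how much of this property survives when the pieces are combined non-linearly, keeping the forest prior of Ročková and van der Pas. First, let an unknown link $G$ act on an additive index with arbitrarily many components, whose weights lie in an $\ell_r$ ball, $0<r\le1$. We show that the posterior concentrates at a dimension-free polynomial rate if and only if $G$ belongs to the Gevrey class of order $1/r$. It retains the minimax exponent of the additive model on balls of every radius if and only if $G$ belongs to the corresponding Gevrey–Beurling class. For $r=1$ these are the real-analytic and the entire functions. Second, for every fixed network of Hölder functions we find the exact concentration rate, up to logarithms. Where the minimax rate counts the arguments of a node, the forest rate counts the covariates that reach it. The upper bounds hold for every design and allow $p\gg n$. The lower bounds hold already for independent uniform covariates.

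## 1. Non-parametric Regression Setup

We consider the model
$$
Y_i=f_0(x_i)+\xi_i,\qquad \xi_i\overset{iid}{\sim}\mathcal N(0,1),\qquad x_i\in[0,1]^p,\quad 1\le i\le n,
$$
where $p=p_n\ge2$ may be much larger than $n$. The prior on $f_0$ is a sum of regression trees, as in BART [5].

Ročková and van der Pas [21] asked whether forests have a statistical advantage over single trees. They found one in additive regression, where a forest pays for the dimension of each component rather than for the total number of active variables. Additivity, however, is fragile. If an additive function is exponentiated or passed through a sigmoid, their theorems treat the result as a generic function of all the active variables. BART is used because the form of $f_0$ is unknown, so it matters whether its advantage is as fragile as this explanation.

Later concentration results cover branching process priors [20], soft splits [14], anisotropic and piecewise smoothness [11], and functional ANOVA models [17]. They reduce dimension through sparsity, anisotropy or additivity. A second line of work obtains the rate $n^{-1/3}$, up to logarithms, for fixed $p$ and functions with a first-order mixed derivative in a suitable sense. It includes the highly adaptive lasso [3], least squares under the XGBoost constraint [12], and ridge regression on random trees [16]. In the negative direction, Heo and Jeong [9] show that axis-aligned BART need not adapt to a rotated one-dimensional structure.

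For other estimators, non-linear combinations are well understood. Horowitz and Mammen [10] treat additive models with an unknown link, and deep networks attain near-minimax rates on general compositions [13, 22]. We know of no corresponding theory for forests. This paper provides one, with necessary and sufficient conditions.

### 1.1 Our Contributions

Our starting point is the global partition of [21], obtained by overlaying the trees of an ensemble. Under overlay, leaf counts multiply. We use this fact to give forests the structure of an algebra in which a single dimension-free quantity controls both multiplication and the posterior rate.

Theorem 4.1 identifies exactly which links a forest can absorb. For example, let
$$
f_0(x)=G\Big(b+\sum_{j=1}^p w_jh_j(x_j)\Big),\qquad |b|\le R,\quad \sum_j|w_j|\le R,
$$
with uniformly bounded, uniformly Lipschitz components $h_j$ and $p\ge n$. There are three cases.

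- If $G$ is entire, like the exponential or the normal distribution function, the posterior attains the minimax rate $(\log p/n)^{1/4}$.
- If $G$ is real-analytic but not entire, like the logistic function, the rate is polynomial, but its exponent tends to zero as $R$ grows.
- For every other continuous $G$, no polynomial rate holds once $R$ is large enough.

Sparser weights permit rougher links, and the theorem gives the exact exchange between the two. The positive results extend to neural networks of fixed depth and arbitrary width.

Theorem 5.1 treats finite smoothness and a fixed number of active variables. It gives matching upper and lower rates for every composition graph. In particular, a link applied to an additive model with $d$ active variables and interactions of order $q$ leaves the rate exponent unchanged if and only if it has smoothness at least $d/q$.

### 1.2 Notation

A *tree* is a function that is constant on the cells of a partition made by recursive splits $\{x_j\le t\}$, $\{x_j>t\}$. A *forest* is a finite sum of trees. For a forest we write

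- $T$ for the number of trees, $N$ for the total number of leaves and $J=N-T$ for the number of splits;
- $Q$ for the sum over the trees of the number of variables each uses, so that $Q\le J$;
- $\mathcal B\in\mathbb R^N$ for the vector of step heights.

A forest is a constant plus a linear combination of $J$ indicators of boxes, namely the left children of its splits.

We use $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$. When the $x_i$ are drawn independently from a law $P$, we also use the prediction loss
$$
d_P(f,g)^2=\int\min\{(f-g)^2,1\}\,dP .
$$
Lebesgue measure on the cube is denoted by $\mathrm{Leb}$. The constants $c$, $C$ and those hidden in $\lesssim$ may change from line to line. They never depend on $n$, $p$ or the design.

### 1.3 Outline

Section 2 describes the prior and reduces concentration to approximation. Section 3 develops the tools. Sections 4 and 5 state the main results, and Section 6 discusses them. The proofs are in Sections 7–9.

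## 2. Background

We use the prior of [21, Section 6], with minimal leaf size one. Its hyperparameters are $C_T>\log2$, $a>2$, $c_0\ge1$ and $\lambda>0$.

- **(T1)** The number of trees has law $\pi(T)\propto e^{-C_TT}$, $T\ge1$. Given $T$, the trees are drawn independently as follows.
- **(T2)** Draw $q^t\in\{0,\dots,p\}$ with probability proportional to $(c_0p^a)^{-q^t}$, and then a uniform subset $S^t$ of $q^t$ variables.
- **(T3)** Draw $K^t$ from the Poisson$(\lambda/T)$ law conditioned to be positive.
- **(T4)** Draw uniformly a tree partition with $K^t$ leaves that splits at observed values, uses exactly the variables in $S^t$, and has a design point in every leaf.
- **(T5)** Draw the step heights independently from $\mathcal N(0,1/T)$.

We condition on the event that (T4) is possible for every tree. Its probability is bounded below, since it contains the event $\{T=1,q^1=0,K^1=1\}$.

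**Definition 2.1.** The posterior *has rate $\varepsilon_n$ over a class $\mathcal F$* in a loss $d$ if, for some constant $C$,
$$
\sup_{f_0\in\mathcal F}E_{f_0}\,\Pi\big(d(f,f_0)>C\varepsilon_n\mid Y^{(n)}\big)\to0 .
$$
The rate holds *for all designs* if this is true uniformly over fixed designs with the loss $\|\cdot\|_n$, and uniformly over laws $P$ with the loss $d_P$. It holds *for the uniform design* if it is true for $P=\mathrm{Leb}$ with the loss $d_P$.

The next statement follows the prior mass and sieve method of [7, 21]. It needs no regularity of the design.

**Proposition 2.1.** *Fix $\kappa>0$ and let $n^\kappa\le n\varepsilon^2\le n^2$. Suppose that some forest $f^*$, with $N\le n$ leaves and arbitrary thresholds, satisfies*
$$
n\|f^*-f_0\|_n^2+N\log n+Q\log p+T\|\mathcal B\|_2^2\le n\varepsilon^2. \tag{2.1}
$$
*There are $C$ and $n_0$, depending only on $\kappa$ and the hyperparameters, such that for $n\ge n_0$ a posterior draw $f$ satisfies*
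$$
\|f-f_0\|_n\le C\varepsilon,\qquad J\le Cn\varepsilon^2/\log n, \tag{2.2}
$$
*outside a set of expected posterior mass at most $Ce^{-n\varepsilon^2}$.*

*Suppose further that the design is drawn from $P$, with empirical law $P_n$, and that (2.1) can be met for each realization. Then the conclusion also includes $d_P(f,f_0)\le C\varepsilon$ and*
$$
P(|f-f_0|>t)\le2P_n(|f-f_0|>t)+C\varepsilon^2\quad\text{for all }t\ge0. \tag{2.3}
$$

*Proof.* Section 9. ∎

## 3. On Products of Trees

### 3.1 The Forest Algebra

In this subsection trees may have complex step heights.

**Definition 3.1.** For $s>0$ and $0<r\le1$, let
$$
V_{s,r}(f)=\inf\Big\{\sum_t\big(K_t^s\|g_t\|_\infty\big)^r:\ f=\sum_tg_t,\ \ g_t\text{ a tree with at most }K_t\text{ leaves}\Big\},
$$
where the sums are finite or countable. We write $V$ when $s$ and $r$ are clear.

Directly from the definition, $V$ is countably subadditive, $V(1)=1$, $V(zf)=|z|^rV(f)$, $V(\operatorname{Re}f)\le V(f)$ and $\|f\|_\infty^r\le V(f)$.

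**Lemma 3.1.** *We have $V(fg)\le V(f)V(g)$. For a real function $h$ and $\omega\in\mathbb R$,*
$$
V(e^{i\omega h})\le\exp\{|\omega|^rV(h)\}. \tag{3.1}
$$

*Proof.* Graft a copy of a tree with $K'$ leaves onto each leaf of a tree with $K$ leaves. This shows that their product is a tree with at most $KK'$ leaves. Multiplying two representations term by term gives the first claim.

Now let $h=\sum_tg_t$ with real $g_t$. The function $u_t=e^{i\omega g_t}-1$ is a tree on the same partition as $g_t$, and $\|u_t\|_\infty\le|\omega|\,\|g_t\|_\infty$. Expanding the absolutely convergent product $e^{i\omega h}=\prod_t(1+u_t)$ gives
$$
V(e^{i\omega h})\le\prod_t\big\{1+|\omega|^r(K_t^s\|g_t\|_\infty)^r\big\}.
$$
Use $1+y\le e^y$ and take the infimum over representations. ∎

### 3.2 Approximation by Small Forests

Call $(s,r)$ *admissible* if $0<r\le1$ and $0<s\le1/r-1/2$. The next lemma is a weighted form of Maurey's sampling argument (see [2]). The weights are chosen to control the last term of (2.1) as well, which comes from the prior variance $1/T$.

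**Lemma 3.2.** *Let $(s,r)$ be admissible and let $f$ be real with $V_{s,r}(f)\le B^r$. For every design and every $M\ge1$ there is a forest $f^*$ with*
$$
N\le5M,\qquad \|f^*-f\|_n\lesssim BM^{-s},\qquad T\|\mathcal B\|_2^2\lesssim B^2M .
$$

*Proof.* After dividing by $2B$, write $f=\sum_tg_t$ with real non-zero trees such that $a_t=\|g_t\|_\infty$ and $c_t=(K_t^sa_t)^r$ satisfy $\sum_tc_t\le1$. This inequality persists when $r$ increases. We may therefore assume that $r=1$ if $s\le1/2$, and that $1/r=s+1/2$ otherwise. Put $\sigma=\min\{s,1/2\}$.

Discard the trees with $K_t>M$. Their sum is uniformly at most $M^{-s}\sum_tc_t^{1/r}\le M^{-s}$. Retain each remaining tree independently with probability
$$
\pi_t=\min\{1,\ c_t(M/K_t)^{2\sigma}\},
$$
and multiply it by $1/\pi_t$ if it is retained. Then $EN\le M$ and $ET\le M^{2\sigma}$.

If $\pi_t<1$, substitution gives
$$
a_t^2/\pi_t=c_tM^{-2s}\pi_t^{2(s-\sigma)}\le c_tM^{-2s}.
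$$
Hence the random forest has variance at most $M^{-2s}$ at each point. For these $t$ we also have $K_ta_t^2/\pi_t\le c_tM^{1-2\sigma}$. If $\pi_t=1$, then $K_ta_t^2=c_t^{2/r}K_t^{1-2s}\le c_tM^{1-2\sigma}$. Thus $E\|\mathcal B\|_2^2\le M^{1-2\sigma}$.

By Markov's inequality, there is a realization in which $N$, $T$, $\|\mathcal B\|_2^2$ and the squared sampling error are each at most five times these bounds. An empty forest is read as the zero tree. ∎

**Corollary 3.1.** *Let $(s,r)$ be admissible and let $\log p\le n^{1-\eta}$ for some $\eta\in(0,1)$. The following statements hold for all designs.*

*(i) If $V_{s,r}$ is uniformly bounded on $\mathcal F$, the posterior has rate $\{\log(np)/n\}^{s/(2s+1)}$ over $\mathcal F$.*

*(ii) Suppose that there are $c,C>0$ such that, for every $f_0\in\mathcal F$ and $u\ge1$, some real $f_u$ satisfies*
$$
\|f_0-f_u\|_\infty\le Ce^{-cu},\qquad V_{s,r}(f_u)\le Ce^{Cu}. \tag{3.2}
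$$
*Then the posterior has rate $n^{-\gamma}$ over $\mathcal F$ for some $\gamma>0$.*

*Proof.* For (i), use Lemma 3.2 with $M=\{n/\log(np)\}^{1/(2s+1)}$ in Proposition 2.1.

For (ii), take $M=n^{\eta/2}$ and define $u$ by $e^{Cu/r}=M^{\sigma/2}$, where $\sigma=\min\{s,1/2\}$. Lemma 3.2, applied to $f_u$, approximates $f_0$ with an error of order $e^{-cu}+M^{-s/2}$. This is at most a negative power of $n$. The other terms of (2.1) are of order at most $n^{1-\eta/2}+n^{3/4}$. ∎

### 3.3 Mixed Differences

Let $S$ be a set of coordinates and let $\tau_j\in(0,1)$ for $j\in S$. We write $\Delta_\tau^S$ for the product over $j\in S$ of the operators $f\mapsto f(\cdot+\tau_je_j)-f$. It is defined on
$$
\Omega_\tau=\{x\in[0,1]^p:\ x_j\le1-\tau_j\text{ for }j\in S\}.
$$
Mixed differences of a forest vanish except near the corners of its boxes. Both of our lower bounds rest on this fact.

**Lemma 3.3.** *Let $|S|=m\ge1$ and let $f$ be a forest with at most $J$ splits and arbitrary step heights. For every measurable $f_0$ and every $t\ge0$,*
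$$
\mathrm{Leb}\{x\in\Omega_\tau:|\Delta_\tau^Sf_0(x)|>2^mt\}\le2^mJ\prod_{j\in S}\tau_j+2^m\,\mathrm{Leb}\{|f-f_0|>t\}.
$$

*Proof.* The difference with step $\tau_j$ of the indicator of an interval is supported on a set of length at most $2\tau_j$. Hence $\Delta_\tau^Sf=0$ outside a set of measure $2^mJ\prod_j\tau_j$. If $\Delta_\tau^Sf(x)=0$ and $|\Delta_\tau^Sf_0(x)|>2^mt$, then $|f-f_0|>t$ at one of the $2^m$ translates of $x$ that enter the difference. ∎

## 4. Forests and Link Functions in High Dimensions

### 4.1 Generalized Additive Models

Fix $0<\alpha\le1$, an integer $q\ge1$ and $0<r\le1$. Let $\mathcal H$ consist of the functions $h$ that depend on at most $q$ of the $p$ coordinates and satisfy $|h|\le1$ and $|h(x)-h(y)|\le\|x-y\|_\infty^\alpha$. Define
$$
\mathcal A_R(\mathcal H)=\Big\{b+\sum_tw_th_t:\ h_t\in\mathcal H,\ |b|\le R,\ \sum_t|w_t|^r\le R^r\Big\},\qquad
\mathcal F(G,R)=\{G\circ h:\ h\in\mathcal A_R(\mathcal H)\}.
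$$
Neither the number of components nor their overlap is restricted, so all $p$ variables may be active.

**Definition 4.1.** A smooth function $G:\mathbb R\to\mathbb R$ belongs to the *Gevrey class* $\mathcal G^{1/r}$ if for every compact interval $I$ there are $C,\rho>0$ with
$$
\sup_I|G^{(k)}|\le C\rho^k(k!)^{1/r}\qquad\text{for all }k\ge0 .
$$
It belongs to the *Gevrey–Beurling class* $\mathcal G_0^{1/r}$ if such a $C$ exists for every $I$ and every $\rho>0$.

Thus $\mathcal G^1$ consists of the real-analytic functions, and $\mathcal G_0^1$ of those that extend to entire functions. For $r<1$, the class $\mathcal G_0^{1/r}$ contains every real-analytic function, and also non-zero functions of compact support.

### 4.2 Posterior Concentration under an Unknown Link

The following is our first main result. The prior does not involve $G$, $r$, $R$, $\alpha$ or $q$.

**Theorem 4.1.** *Let $G$ be continuous. Assume that $p\ge\log_2n$ and that $\log p\le n^{1-\eta}$ for some $\eta\in(0,1)$.*

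***(I)*** *The following are equivalent.*

- *(a) $G\in\mathcal G^{1/r}$.*
- *(b) For every $R$ there is $\gamma>0$ such that the posterior has rate $n^{-\gamma}$ over $\mathcal F(G,R)$ for all designs.*
- *(c) Statement (b) holds for the uniform design.*

***(II)*** *The following are equivalent.*

- *(a) $G\in\mathcal G_0^{1/r}$.*
- *(b) For every $R$, and every $s>0$ with $s<\alpha/q$ and $s\le1/r-1/2$, the posterior has rate*
$$
\varepsilon_n=\Big(\frac{\log(np)}n\Big)^{s/(2s+1)} \tag{4.1}
$$
 *over $\mathcal F(G,R)$ for all designs.*
- *(c) There is a single $\gamma>0$ such that, for every $R$, the posterior has rate $n^{-\gamma}$ over $\mathcal F(G,R)$ for the uniform design.*

*Proof.* Section 7. ∎

Part (II) leaves no middle ground. If any positive exponent works for all radii, then the exponents in (4.1) do.

**Remark 4.1 (Optimality).** Let $p\ge n$, and let $G$ be smooth with $G'(b_0)\ne0$ for some $|b_0|<R$. Under the uniform design, the minimax rate over $\mathcal F(G,R)$ is at least of order
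$$
(\log p/n)^{1/2-r/4}+n^{-\alpha/(2\alpha+q)}. \tag{4.2}
$$
Indeed, $G$ is bi-Lipschitz on $[b_0-\delta,b_0+\delta]$ for some small $\delta$. For indices with values in this interval, distances and Kullback–Leibler divergences change only by constant factors. The usual testing bounds therefore apply.

One component gives the second term [23]. For the first, follow [18] and use the indices $b_0+w\sum_{j\in S}(x_j-1/2)$, where $w^2=c\log p/n$ and $|S|=k=\lfloor(\delta/w)^r\rfloor$. For large $n$ we have $k\le\sqrt p$, so there are $e^{c'k\log p}$ such sets with pairwise symmetric differences at least $k/2$. For small $c$, Fano's inequality gives a squared error of order $kw^2$.

If $1/r-1/2<\alpha/q$, then (4.1) with $s=1/r-1/2$ matches (4.2) without a logarithmic loss. Otherwise it matches (4.2) up to an arbitrarily small power of $n$, provided $\log p=n^{o(1)}$. For $q=1$, (4.2) is the rate that Yuan and Zhou [25] found for additive models without a link.

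**Remark 4.2 (Other tree ensembles).** The necessity proof uses only linear indices and the existence of a small approximating forest (Lemma 7.3). For $p\ge n$ it therefore applies to every estimator that returns a forest with polynomially many leaves, however it is fitted. It also covers random forests with any number of trees. With high probability, such an average is within $O(\sqrt{\log n/n})$ in $L_2$ of an average of $n$ of its trees.

The obstruction lies in the trees. A locally Lipschitz link changes the covering numbers of $\mathcal A_R(\mathcal H)$ at most by rescaling the radius, so the estimation problem itself still admits a polynomial rate.

**Remark 4.3 (Related ideas).** Theorem 4.1 parallels classical results on absolutely convergent Fourier series. These are the Wiener–Lévy theorem and its converse (see [8]), and Marcinkiewicz's version for $\ell_r$ coefficients and Gevrey functions [15], with the converse in [19]. They suggested the form of the answer, although our proof does not use them. Polynomial expansions of analytic activations appear in kernel learning [26], and holomorphy yields dimension-free polynomial approximation in [6].

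The construction can be iterated. Put $\mathcal N_0=\mathcal H$ and $\mathcal N_{l+1}=\{G\circ h:h\in\mathcal A_R(\mathcal N_l)\}$. Then $\mathcal N_l$ contains all networks of depth $l$ and arbitrary width with activation $G$, in which each unit has bias at most $R$ in absolute value and incoming weights in the $\ell_r$ ball of radius $R$.

**Corollary 4.1 (Forests learn wide networks).** *Fix $l$ and $R$, and let $\log p\le n^{1-\eta}$. If $G\in\mathcal G_0^{1/r}$, the posterior has the rates (4.1) over $\mathcal N_l$ for all designs. If $r=1$ and $G$ is real-analytic, it has a polynomial rate over $\mathcal N_l$ for all designs.*

*Proof.* Section 7.1. ∎

## 5. Forests in Compositional Regression

We now fix the number of active variables and allow finite smoothness. Let $\Gamma$ be a finite directed acyclic graph with sources $1,\dots,d$ and a single sink $o$, which is not a source. Each source $j$ carries a coordinate function $f_j$ of $x$. These $d$ coordinates are distinct and unknown. Every other node $v$ has $t_v$ parents, a smoothness $\beta_v>0$, and the value
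$$
f_v=g_v\big((f_u)_{u\to v}\big).
$$
Here $g_v$ lies in the $\beta_v$-Hölder ball of radius $L$ on $\mathbb R^{t_v}$. That is, with $k=\lceil\beta_v\rceil-1$, its derivatives of order at most $k$ are bounded by $L$, and those of order $k$ are $(\beta_v-k)$-Hölder with constant $L$. Let $\mathcal F(\Gamma,L)$ be the class of all resulting functions $f_0=f_o$.

**Definition 5.1 (Forest dimension).** For a proper ancestor $u$ of $v$, let
$$
\rho(u,v)=\max_{u\to w_1\to\dots\to w_k\to v}\ \prod_{i=1}^k\max\{1,1/\beta_{w_i}\},
$$
where an empty product equals one. Let $A(v)$ be the set of sources that are ancestors of $v$. Define
$$
d_v=\sum_{j\in A(v)}\rho(j,v),\qquad D=\max\Big\{1,\ \max_v\frac{d_v}{\beta_v}\Big\},
$$
where $v$ runs over the nodes that are not sources.

**Theorem 5.1.** *Fix $\Gamma$, $(\beta_v)$ and $L>0$. Assume that $p\ge d$ and $\log p\lesssim n^{D/(2+D)}$. There is $\kappa>0$ with the following properties.*

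*(i) The posterior has rate $n^{-1/(2+D)}\log^\kappa n$ over $\mathcal F(\Gamma,L)$ for all designs.*

*(ii) Under the uniform design there are $f_0=f_{0,n}\in\mathcal F(\Gamma,L)$ such that*
$$
E_{f_0}\,\Pi\Big(\min\{\|f-f_0\|_n,\ d_{\mathrm{Leb}}(f,f_0)\}\le n^{-1/(2+D)}\log^{-\kappa}n\ \Big|\ Y^{(n)}\Big)\to0 .
$$

*Proof.* Section 8. ∎

**Remark 5.1 (Forests and deep networks).** Suppose that every node has at most one child and that all $\beta_v\ge1$. The minimax rate is then $n^{-1/(2+D^\circ)}$, and deep networks attain it up to logarithms [13, 22]. The two exponents are
$$
D^\circ=\max_v\frac{t_v}{\beta_v},\qquad D=\max\Big\{1,\ \max_v\frac{|A(v)|}{\beta_v}\Big\}.
$$
The forest is therefore near-minimax exactly when $D^\circ\ge1$ and $\beta_v\ge|A(v)|/D^\circ$ at every node. Rough operations are harmless while few covariates have reached them. Later operations must be correspondingly smoother.

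**Corollary 5.1 (The price of a link).** *Fix sets $S^1,\dots,S^{T_0}$ with $\max_t|S^t|=q$ and $|\bigcup_tS^t|=d$. Consider the functions*
$$
f_0(x)=G\Big(\sum_{t=1}^{T_0}f^t(x_{S^t})\Big),
$$
*where the $f^t$ range over an $\alpha$-Hölder ball, $\alpha\le1$, and $G$ over a $\beta$-Hölder ball. Both conclusions of Theorem 5.1 hold for this class with $D=\max\{q,d/\beta\}/\alpha$. In particular, the additive rate $n^{-\alpha/(2\alpha+q)}$ is retained, up to logarithms, if and only if $\beta\ge d/q$.*

*Proof.* Use one node for each $f^t$ and a sink computing $G(\sum_tz_t)$. Then $d_v=|S^t|$ at the component nodes and $d_o=d/\alpha$. This gives the upper bound. The functions constructed in Section 8.2 have the displayed form, so the lower bound applies too. ∎

For $\beta\ge1$, treating this $f_0$ as a Hölder function of $d$ variables, as in [21], gives only $n^{-\alpha/(2\alpha+d)}$.

## 6. Discussion

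The advantage that Ročková and van der Pas identified for forests does not depend on additivity. The functions that forests approximate well can also be multiplied, and hence composed with sufficiently smooth maps. Theorems 4.1 and 5.1 give the required smoothness. It grows with the number of variables that a map combines, from $d/q$ derivatives for $d$ active variables, through the Gevrey classes for weakly sparse weights, to analyticity for $\ell_1$ weights.

Our upper bounds concern the exact posterior with known noise variance, and they use the prior on the number of trees. They say nothing about the mixing of a sampler. We have not optimized the logarithmic powers in Theorem 5.1. We have also not determined the best exponent in Theorem 4.1(I) for a given link and radius, or what happens at the endpoint $s=\alpha/q$ in (4.1).

## 7. Proof of Theorem 4.1

In both parts, (b) clearly implies (c). We show that (a) implies (b) and that (c) implies (a).

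### 7.1 Sufficiency

Fix an admissible pair $(s,r)$ with $s<\alpha/q$. For $h\in\mathcal H$, let $h_l$ be the step function that takes the value of $h$ at the lower corner of each dyadic cube of side $2^{-l}$ in the active coordinates. Then $h_l-h_{l-1}$ is a tree with at most $2^{lq}$ leaves and supremum norm at most $3\cdot2^{-l\alpha}$. Telescoping gives
$$
V(h)\le1+3^r\sum_{l\ge1}2^{-lr(\alpha-qs)}<\infty .
$$
By subadditivity, $V$ is bounded on $\mathcal A_R(\mathcal H)$, uniformly in $p$.

**Lemma 7.1.** *Let $h$ range over the real functions with $V(h)\le B^r$.*

*(i) If $G\in\mathcal G_0^{1/r}$, then $V(G\circ h)$ is uniformly bounded.*

*(ii) If $r<1$ and $G\in\mathcal G^{1/r}$, then the functions $G\circ h$ satisfy (3.2).*

*Proof.* If $r=1$ and $G(y)=\sum_ka_ky^k$ is entire, Lemma 3.1 gives $V(G\circ h)\le\sum_k|a_k|B^k$.

Let $r<1$. Since $|h|\le B$, we may multiply $G$ by a cutoff that equals one on $[-B,B]$ and is supported in $(-2B,2B)$. Cutoffs exist in every Gevrey class of order greater than one, and hence in $\mathcal G_0^{1/r}$. By Leibniz's rule, the product stays in the same class as $G$.

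Expand the product as $\sum_{k\in\mathbb Z}a_ke^{i\omega ky}$, where $\omega=\pi/(2B)$. Integrating by parts $j$ times gives
$$
|a_k|^r\,\frac{(\omega|k|/\rho)^{rj}}{j!}\le C\qquad(j\ge0).
$$
Multiply by $2^{-j}$ and sum over $j$. This yields
$$
|a_k|^r\le2Ce^{-\nu|k|^r},\qquad \nu=(\omega/\rho)^r/2 .
$$
By (3.1), $V(e^{i\omega kh})\le e^{A|k|^r}$, where $A=(\omega B)^r$.

In case (i), choose $\rho$ so small that $\nu>A$. Then $V(G\circ h)\lesssim\sum_ke^{-(\nu-A)|k|^r}<\infty$. In case (ii), let $f_u=\sum_{|k|^r\le u}a_ke^{i\omega kh}$. This function is real, $V(f_u)\lesssim e^{Au}$, and $\|G\circ h-f_u\|_\infty\lesssim e^{-\nu u/2}$. ∎

There are no analytic cutoffs, so the remaining case needs another argument.

**Lemma 7.2.** *If $r=1$ and $G$ is real-analytic, then $\mathcal N_l$ satisfies (3.2) for every fixed $l$.*

*Proof.* Given a network in $\mathcal N_l$, multiply all its bottom-level components by a complex number $z$, and call the output $F_z$. We claim that there are $z_0,C>0$ and a bounded convex open set $U\supset[0,1]$, common to all these networks, with two properties.

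1. For each $x$, the map $z\mapsto F_z(x)$ is holomorphic and bounded by $C$ on $U$, and real on $[0,1]$.
2. In the Taylor expansion $F_z=\sum_k\phi_kz^k$, the function $\phi_0$ is constant and $\sum_kV(\phi_k)z_0^k\le C$.

Both properties hold for $F_z=zh$ with $h\in\mathcal H$. They pass to the affine combinations $H_z=b+\sum_tw_tF_z^t$, with a larger $C$. It remains to pass from $H_z$ to $G(H_z)$.

The function $G$ has a bounded holomorphic extension to the complex $\delta$-neighborhood of $[-C,C]$, for some $\delta>0$. By Cauchy's estimate, $H_z(x)$ is uniformly Lipschitz in $z$ near $[0,1]$. After shrinking $U$, its values stay in that neighborhood. This gives property 1.

For property 2, write $G(H_z)=\sum_ja_j(H_z-H_0)^j$, where $|a_j|\lesssim\delta^{-j}$. Decrease $z_0$ until the coefficients of $H_z$ satisfy $\sum_{k\ge1}V(\phi_k)z_0^k\le\delta/2$, and use Lemma 3.1. The claim follows by induction on $l$.

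Let $\chi$ map the unit disc conformally onto $U$, with $\chi(0)=0$, and let $\zeta_0=\chi^{-1}(1)$. Expand $F_{\chi(\zeta)}=\sum_k\psi_k\zeta^k$. Property 1 gives $\|\psi_k\|_\infty\le C$. Choose $\zeta_1\in(0,1)$ so that the Taylor coefficients of $\chi$ satisfy $\sum_j|\chi_j|\zeta_1^j\le z_0$. Property 2 then gives $V(\psi_k)\le C\zeta_1^{-k}$. Since $|\zeta_0|<1$, the function
$$
f_u=\operatorname{Re}\sum_{k\le u}\psi_k\zeta_0^k
$$
satisfies (3.2) with $f_0=F_1$. ∎

Since $\mathcal F(G,R)=\mathcal N_1$, these two lemmas and Corollary 3.1 show that (a) implies (b) in both parts. Applying Lemma 7.1(i) once per layer proves the first statement of Corollary 4.1. Lemma 7.2 proves the second.

### 7.2 Necessity

We convert approximation by forests into bounds on the derivatives of $G$.

**Lemma 7.3.** *Let $G$ be continuous, $R>0$ and $0<\gamma\le1$. For $m\ge1$ put $w=Rm^{-1/r}/2$. Suppose that there is $C$ such that, for all large $J$, all $m\le\log_2J$ and all $|b|\le R$, the function*
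$$
f_0(x)=G\big(b+w(x_1+\dots+x_m)\big),
$$
*on a cube of some dimension at least $m$, is within $CJ^{-\gamma}$ in $d_{\mathrm{Leb}}$ of a forest with at most $J$ splits. Then $G$ is smooth on $(-R/4,R/4)$, and there*
$$
|G^{(k)}|\le C'(A/R)^k(k!)^{1/r}\qquad(k\ge0), \tag{7.1}
$$
*where $A$ depends only on $\gamma$ and $r$.*

*Proof.* Constants hidden in $\lesssim$ may depend on $G$ and $R$, but not on $m$, $k$ or the step lengths. Put $\theta=\gamma/4$ and let $m$ be large.

*Step 1: differences of $G$.* Let $0<\tau_1,\dots,\tau_m\le\tau\le1/4$ and $J=\lfloor\tau^{-m/2}\rfloor$, so that $J\ge2^m$. Let $f$ be the approximating forest and put $t=J^{-\gamma/2}$. By Markov's inequality, $\mathrm{Leb}\{|f-f_0|>t\}\lesssim J^{-\gamma}$. With $S=\{1,\dots,m\}$ we have $|\Delta^S_\tau f_0|\lesssim2^m$. Lemma 3.3 therefore gives
$$
\int_{\Omega_\tau}|\Delta_\tau^Sf_0|\lesssim2^mt+4^m\big(J\tau^m+J^{-\gamma}\big)\lesssim4^m\tau^{\theta m}.
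$$

Write $\Delta_uG=G(\cdot+u)-G$. The integrand equals $|\Delta_{w\tau_1}\cdots\Delta_{w\tau_m}G|$ at the point $b+w\sum_jx_j$. As $b$ runs over $[-R,R]$, this point covers $[-R/2,R/2]$, because $mw\le R/2$. Also $\mathrm{Leb}(\Omega_\tau)\ge2^{-m}$. Integrating over $b$, we obtain
$$
\|\Delta_{u_1}\cdots\Delta_{u_m}G\|_{L_1[-R/2,R/2]}\lesssim8^m(u/w)^{\theta m}\qquad\text{whenever }0<u_j\le u\le w/4. \tag{7.2}
$$

*Step 2: a smoothing operator.* Let $M_ug(y)=u^{-1}\int_0^ug(y+v)\,dv$. Then $M_u-I$ is an average of the operators $\Delta_v$ with $v\le u$. Hence (7.2) also bounds $(I-M_u)^mG$. Moreover, $(M_ug)'=u^{-1}\Delta_ug$ for continuous $g$.

Split the binomial expansion of $\{z+(1-z)\}^{2m}$ according to whether the power of $z$ is at least $m$. This gives
$$
1=P_1(z)+(1-z)^mP_2(z).
$$
Here $z^m$ divides $P_1$, $\deg P_1\le2m$ and $\deg P_2\le m$. The absolute values of the coefficients of each polynomial sum to at most $9^m$.

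Put $K_u=P_1(M_u)$. By (7.2),
$$
\|G-K_uG\|_{L_1[-R/2,\,R/2-mu]}\lesssim72^m(u/w)^{\theta m}. \tag{7.3}
$$
For $k<m\le j$ we have $(M_u^jg)^{(k)}=u^{-k}\Delta_u^kM_u^{j-k}g$, in which at least one factor $M_u$ remains. Consequently
$$
|(K_ug)^{(k)}(y)|\le9^m2^ku^{-k-1}\|g\|_{L_1[y,\,y+2mu]}\qquad(k<m). \tag{7.4}
$$

*Step 3: derivatives of $G$.* Let $K_{(i)}$ denote $K_u$ at $u=2^{-i}w/10$. These operators commute. Since $P_1(1)=1$ and $G$ is continuous, $K_{(i)}^2G\to G$ locally uniformly. Thus
$$
G=K_{(0)}^2G+\sum_{i\ge0}\big(K_{(i+1)}+K_{(i)}\big)\big(K_{(i+1)}-K_{(i)}\big)G .
$$
Given a large $k$, take $m=\lceil(k+2)/\theta\rceil$, and let $|y|\le R/4$. Apply (7.4) to the outer factors and (7.3) to the inner differences. The intervals fit because $3mw/10\le R/4$. The $k$th derivatives of the terms have absolute sum at most a constant times
$$
9^m2^k(10/w)^{k+1}\Big\{9^m+72^m\sum_{i\ge0}2^{(i+1)(k+1)-i\theta m}\Big\}.
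$$
The last sum is at most $2^{k+2}$. The derivatives of lower order converge uniformly for the same reason. Hence $G$ is $k$ times continuously differentiable on $(-R/4,R/4)$, and
$$
|G^{(k)}(y)|\lesssim A_0^m\big(20\,m^{1/r}/R\big)^{k+1}
$$
for an absolute constant $A_0$. Now $m\le4k/\theta$ and $k^{k+1}\le(2e)^kk!$, which gives (7.1) for large $k$. The remaining values of $k$ are absorbed in $C'$. ∎

Suppose that the posterior has rate $n^{-\gamma}$ over $\mathcal F(G,R)$ for the uniform design. We may assume that $\gamma\le1$. The class is uniformly bounded, so Proposition 2.1 applies with $f^*=0$ and a constant $\varepsilon$. It shows that the posterior concentrates on forests with at most $n$ splits.

For all large $n$, every member of the class is therefore within $Cn^{-\gamma}$ in $d_{\mathrm{Leb}}$ of such a forest. Since $p\ge\log_2n$, the class contains the functions required in Lemma 7.3, with $J=n$. Hence (7.1) holds.

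Under (I)(c) this is true for every $R$, so $G\in\mathcal G^{1/r}$. Under (II)(c) the constant $A$ does not depend on $R$. Given $I$ and $\rho$, choose $R$ so that $I\subset(-R/4,R/4)$ and $A/R\le\rho$. This shows that $G\in\mathcal G_0^{1/r}$. ∎

## 8. Proof of Theorem 5.1

Relabel the active coordinates as $x_1,\dots,x_d$. Constants in this section may depend on $\Gamma$, $(\beta_v)$ and $L$.

### 8.1 The Upper Bound

The main step is to show that compositions have dominating mixed smoothness of every order below $1/D$.

**Lemma 8.1.** *There are $C$ and $\kappa_0$ such that, for all $0<s<1/D$, all nodes $v$, all $S\subset\{1,\dots,d\}$ and all steps $\tau$,*
$$
\|\Delta_\tau^Sf_v\|_\infty\le C(1/D-s)^{-\kappa_0}\prod_{j\in S}\tau_j^s .
$$

*Proof.* We argue by induction along the graph. The statement is clear for sources, since $s<1$, and for $S=\emptyset$.

Let $v$ be another node and let $F=(f_u)_{u\to v}$. Suppose that the bound holds for the components of $F$ with a constant $\Lambda\ge1$. We may assume that $S\subset A(v)$, as the difference vanishes otherwise. Write $\beta=\beta_v$, $\rho_j=\rho(j,v)$ and $\rho_U=\sum_{j\in U}\rho_j$.

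Each $g_w$ is Hölder continuous with exponent $\min\{\beta_w,1\}$. Composing these bounds along paths gives
$$
\|\Delta_\tau^{\{j\}}F\|_\infty\lesssim\tau_j^{1/\rho_j}. \tag{8.1}
$$
The Littlewood–Paley decomposition of a Hölder function [24] gives $g_v=\sum_{i\ge0}g_{v,i}$, where the $g_{v,i}$ are smooth and their derivatives of order $k$ are bounded by $C_k2^{i(k-\beta)}$.

Fix $i$ and put
$$
\delta=2^{-i},\qquad y_j=\tau_j/\delta^{\rho_j},\qquad S'=\{j\in S:y_j\le1\}.
$$
We claim that every non-empty $U\subset S'$ satisfies
$$
\|\Delta_\tau^UF\|_\infty\lesssim\Lambda\,\delta\prod_{j\in U}y_j^s. \tag{8.2}
$$
If $s\rho_U\ge1$, this follows from the induction hypothesis, because $\prod_U\tau_j^s=\delta^{s\rho_U}\prod_Uy_j^s$. If $s\rho_U<1$, use (8.1) and bound a minimum by the geometric mean with weights $\rho_j/\rho_U$:
$$
\|\Delta_\tau^UF\|_\infty\lesssim\delta\min_{j\in U}y_j^{1/\rho_j}\le\delta\prod_{j\in U}y_j^{1/\rho_U}\le\delta\prod_{j\in U}y_j^s .
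$$

Fix $x$. Let $Z$ be the multilinear function on $[0,1]^{S'}$ that equals $F(x+\sum_{j\in S'}z_j\tau_je_j)$ at the vertices $z\in\{0,1\}^{S'}$. Write $\partial_U=\prod_{j\in U}\partial/\partial z_j$. Then $\partial_UZ$ is a convex combination of values of $\Delta_\tau^UF$, so it obeys (8.2). By the chain rule,
$$
\Delta_\tau^{S'}(g_{v,i}\circ F)(x)=\int_{[0,1]^{S'}}\sum_{\{U_1,\dots,U_k\}}\nabla^kg_{v,i}(Z)\big[\partial_{U_1}Z,\dots,\partial_{U_k}Z\big]\,dz,
$$
where the sum is over the partitions of $S'$. Each term is at most a constant times $\delta^{\beta-k}(\Lambda\delta)^k\prod_{S'}y_j^s$. If $S'$ is empty, the bound $C\delta^\beta$ holds directly.

Each difference in a coordinate $j\in S\setminus S'$ costs at most a factor 2, and $y_j>1$ for these coordinates. Therefore
$$
\|\Delta_\tau^S(g_{v,i}\circ F)\|_\infty\lesssim\Lambda^d\delta^\beta\prod_{j\in S}y_j^s=\Lambda^d\,2^{-i(\beta-s\rho_S)}\prod_{j\in S}\tau_j^s .
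$$
Finally, $\beta-s\rho_S\ge\beta-sd_v\ge\beta D(1/D-s)$. Summing over $i$ gives the bound at $v$ with the constant $C\Lambda^d/(1/D-s)$. The graph is finite, so the lemma follows. ∎

We now use the classical sparse grid expansion [4], observing that each of its levels is one tree. Let $E_{j,l}$ be the operator that replaces $x_j$ by the left endpoint of its dyadic interval of length $2^{-l}$, where intervals are closed on the right. Let $E_{j,-1}=0$. For $\ell\in\mathbb N_0^d$, put $|\ell|=\sum_j\ell_j$ and
$$
g_\ell=\prod_{j=1}^d\big(E_{j,\ell_j}-E_{j,\ell_j-1}\big)f_0 .
$$
This is a tree with $2^{|\ell|}$ leaves. Each of its values is zero or a mixed difference of $f_0$ with steps $2^{-\ell_j}$ in the coordinates where $\ell_j\ge1$. Lemma 8.1 gives
$$
\|g_\ell\|_\infty\lesssim(1/D-s)^{-\kappa_0}2^{-s|\ell|}.
$$
The series $\sum_\ell g_\ell$ converges absolutely, and it telescopes to $f_0$.

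Choose $l$ with $2^l\asymp n^{D/(2+D)}$, take $s=1/D-1/l$, and let $f^*=\sum_{|\ell|\le l}g_\ell$. Then
$$
\|f^*-f_0\|_\infty\lesssim l^{\kappa_0+d}2^{-l/D},\qquad T\le(l+1)^d,\qquad N\le T2^l,\qquad Q\le dT .
$$
The step heights are at most $2^d\|f_0\|_\infty$ in absolute value, so $\|\mathcal B\|_2^2\lesssim N$. Hence (2.1) holds with $\varepsilon=n^{-1/(2+D)}\log^{\kappa_1}n$ for some $\kappa_1$. This proves (i). By (2.2), uniformly over the class, the posterior also concentrates on forests with
$$
J\le J_n:=n^{D/(2+D)}\log^{2\kappa_1}n. \tag{8.3}
$$

### 8.2 The Lower Bound

As in [9], we combine the bound on the size of the forest with an approximation lower bound.

**Lemma 8.2.** *There is $c>0$ with the following property. For every $J\ge1$ there is $f_0\in\mathcal F(\Gamma,L)$ such that every forest $f$ with at most $J$ splits satisfies*
$$
\mathrm{Leb}\{|f-f_0|>cJ^{-1/D}\}\ge c .
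$$

*Proof.* Let $k_0$ be a large integer. Call a node *linear* if it returns $k_0^{-1}$ times the sum of some of its arguments. All node values below lie in $[-1,1]$. After a smooth cutoff outside this range, linear nodes lie in the required Hölder balls.

If $D=1$, use linear nodes along one path and zero functions elsewhere to obtain $f_0=c_1x_1$ with $c_1>0$. Then apply Lemma 3.3 with $S=\{1\}$, $\tau_1=1/(8J)$ and $t=c_1\tau_1/4$.

Otherwise, fix $v$ with $D=d_v/\beta_v$ and let $0<\delta<1$. For each proper ancestor $u$ of $v$, let $u^+$ be the second node on a path attaining $\rho(u,v)$, and put $\delta_u=\delta^{\rho(u,v)}$. If $u^+=v$, then $\delta_u=\delta$. If $u^+=w\ne v$, then $\delta_u=\delta_w^{\max\{1,1/\beta_w\}}$.

At each proper ancestor $w$ of $v$ that is not a source, put $z_w=\sum_{u:u^+=w}f_u$ and define
$$
f_w=\begin{cases}k_0^{-1}z_w,&\beta_w\ge1,\\ k_0^{-1}\delta_w\sin\big(z_w/\delta_w^{1/\beta_w}\big),&\beta_w<1.\end{cases}
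$$
For large $k_0$ these maps have Hölder norm at most $L$, uniformly in $\delta$.

Use the variables $y_j=x_j/\delta_j$, $j\in A(v)$. Then $f_u=\delta_u\psi_u(y)$, where the functions $\psi_u$ do not depend on $\delta$. Indeed $\psi_j=y_j$, and $\psi_w$ is $k_0^{-1}$ times either $\sum_{u^+=w}\psi_u$ or the sine of this sum.

Let $\psi=\sum_{u^+=v}\psi_u$. Each $y_j$ enters $\psi$ through the single chain $j\to j^+\to\cdots\to v$. This has two consequences. First, $\partial_j\psi(0)>0$. Second, adding $2\pi k_0^{|\Gamma|}$ to $y_j$ changes $\psi$ by a multiple of $2\pi$, where $|\Gamma|$ is the number of nodes.

Put $S=A(v)$ and $m=|S|$. The mixed derivative $\partial_Se^{i\omega\psi}$ at zero is a polynomial in $\omega$ with leading coefficient $i^m\prod_j\partial_j\psi(0)\ne0$. We can therefore fix an integer $\omega$ and a phase $\varphi$ such that $\Phi=\cos(\omega\psi+\varphi)$ has $\partial_S\Phi(0)\ne0$. The function $\Phi$ is periodic in each variable.

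At $v$, set
$$
f_v=c_2\delta^{\beta_v}\cos\Big(\frac\omega\delta\sum_{u^+=v}f_u+\varphi\Big),
$$
which meets the Hölder constraint for a small constant $c_2$. Carry this value to the sink through linear nodes along one path, and set all remaining node functions to zero. We obtain $f_0=c_3\delta^{\beta_v}\Phi(y)$ with $c_3>0$.

Fix $t_0\in(0,1)$ so small that the mixed difference of $\Phi$ with all steps equal to $t_0$ is not identically zero. This difference is continuous and periodic. With $\tau_j=t_0\delta_j$, it follows that for some $c_4>0$ and all small $\delta$,
$$
\mathrm{Leb}\{x\in\Omega_\tau:|\Delta_\tau^Sf_0(x)|>c_4\delta^{\beta_v}\}\ge c_4,\qquad\prod_{j\in S}\tau_j\le\delta^{d_v}.
$$
Take $\delta=c_5J^{-1/d_v}$, with $c_5$ so small that this holds and $2^mJ\delta^{d_v}\le c_4/2$. Lemma 3.3 gives
$$
\mathrm{Leb}\{|f-f_0|>2^{-m}c_4\delta^{\beta_v}\}\ge2^{-m-1}c_4 .
$$
Since $\delta^{\beta_v}\asymp J^{-1/D}$, the lemma follows. ∎

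Apply Lemma 8.2 with $J=J_n$ from (8.3). With expected posterior mass tending to one, the set $\{|f-f_0|>cJ_n^{-1/D}\}$ has Lebesgue measure at least $c$. By (2.3), its empirical measure is then at least $c/4$ for large $n$. Both losses are therefore at least a constant times
$$
J_n^{-1/D}=n^{-1/(2+D)}\log^{-2\kappa_1/D}n .
$$
This proves (ii). ∎

## 9. Proof of Proposition 2.1

The conditioning in the definition of the prior can only increase the lower bounds below. It changes the upper bounds by a constant factor.

### 9.1 Prior Mass

Remove from $f^*$ every split that has no design point on one side, keeping the other branch. Then lower each threshold to the nearest observed value in its cell. This preserves the values at the design points and does not increase $N$, $Q$ or $\|\mathcal B\|_2$. The resulting partitions are allowed by (T4).

Their prior probability is a product of four factors.

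- (T1) contributes at least $ce^{-C_TT}$.
- (T2) contributes at least $2^{-T}(c_0p^{a+1})^{-Q}$.
- With $\mu=\lambda/T$, the law in (T3) satisfies $\pi(K)\ge e^{-\mu}\mu^{K-1}/K!$. It contributes at least $e^{-\lambda}(\min\{\lambda,1\}/n^2)^N$.
- There are at most $n^{3K^t}$ choices for tree $t$ in (T4), which therefore contributes at least $n^{-3N}$.

With probability at least $\exp\{-CN\log n-T\|\mathcal B\|_2^2\}$, all heights drawn in (T5) are within $n^{-2}$ of their targets. The forest then differs from $f^*$ by at most $1/n\le\varepsilon$ at the design points. By (2.1),
$$
\Pi(\|f-f_0\|_n\le2\varepsilon)\ge e^{-C_1n\varepsilon^2}.
$$

The likelihood ratio is
$$
\mathcal L(f)=\exp\Big\{\sum_i\xi_i(f-f_0)(x_i)-\frac n2\|f-f_0\|_n^2\Big\}.
$$
Apply Jensen's inequality to the prior conditioned on this ball. The resulting Gaussian term has variance at most $4n\varepsilon^2$. Hence, with probability at least $1-e^{-n\varepsilon^2}$,
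$$
\int\mathcal L\,d\Pi\ge e^{-C_2n\varepsilon^2},\qquad C_2=C_1+5. \tag{9.1}
$$

### 9.2 The Sieve

For $z\ge1$,
$$
E\big(z^{K^t-1}\mid T\big)=\frac{e^{z\mu}-1}{z(e^\mu-1)}\le e^{z\mu}.
$$
Thus $Ez^J\le e^{\lambda z}$, and $\Pi(J>k)\lesssim e^{\lambda k}k^{-k}$ for $k\ge1$. Also $Ep^{q^t}\le2$ and $E2^T<\infty$, so $\Pi(Q>k')\lesssim p^{-k'}$.

Let $\mathcal F_n$ consist of the forests with
$$
J\le k:=C_3n\varepsilon^2/\log n,\qquad Q\le k':=C_3n\varepsilon^2/\log p .
$$
The assumptions give $\log k\asymp\log n$. For large $C_3$ we therefore have $\Pi(\mathcal F_n^c)\lesssim e^{-(C_2+1)n\varepsilon^2}$. Since $E_{f_0}\mathcal L(f)=1$, (9.1) shows that $\mathcal F_n^c$ has expected posterior mass $O(e^{-n\varepsilon^2})$.

Restrict the members of $\mathcal F_n$, with arbitrary thresholds, to any set of at most $2n$ points. There are at most $(p+1)^{k'}$ choices for the set of variables used, and this set has at most $k$ elements. List the splits with parents before children. Each split starts a new tree or divides an earlier cell, and it uses one of at most $k$ variables and $2n+1$ distinguishable thresholds. The restrictions thus lie in a union of $H$ linear spaces that contain the constants and have dimension at most $k+1$, where
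$$
\log H\le k'\log(p+1)+k\log(Ck^2n)\lesssim n\varepsilon^2. \tag{9.2}
$$

### 9.3 Concentration

Take these spaces on the design points and adjoin $f_0$ to each. By the chi-square tail bound and (9.2), with probability at least $1-e^{-n\varepsilon^2}$ the projection of $(\xi_i)$ on every one of them has length at most $C_4\sqrt n\,\varepsilon$. On this event, every $f\in\mathcal F_n$ satisfies
$$
\log\mathcal L(f)\le C_4n\varepsilon\|f-f_0\|_n-\frac n2\|f-f_0\|_n^2 .
$$
If $\|f-f_0\|_n>C\varepsilon$ and $C\ge4C_4$, the right side is at most $-C^2n\varepsilon^2/4$. For large $C$, this and (9.1) prove (2.2).

For a random design, consider the sets $W=\{|f-f_0|>t\}$ with $f\in\mathcal F_n$ and $t\ge0$. On $2n$ points, each is a union of two positivity sets from one of $H$ linear spaces of dimension at most $k+2$. By Sauer's lemma, these sets cut out at most $H'=H(2n+1)^{2(k+2)}$ subsets, and $\log H'\lesssim n\varepsilon^2$.

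Vapnik's relative deviation inequality [1] states that
$$
P(W)-P_n(W)\le\zeta\sqrt{P(W)}\qquad\text{for all such }W,
$$
with probability at least $1-4H'e^{-n\zeta^2/4}$. Take $\zeta$ to be a large multiple of $\varepsilon$. Then $P(W)\le2P_n(W)+\zeta^2$, which is (2.3). Integrating against $2t\,dt$ over $[0,1]$ gives
$$
d_P(f,f_0)^2\le2\|f-f_0\|_n^2+\zeta^2\lesssim\varepsilon^2. \qquad∎
$$
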